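\documentclass[12pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,bottom=3cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rk}{rk}

\title{Accessibility without derivatives and robust controllability\\
of continuous invertible systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

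\begin{abstract}
We study discrete-time control systems on a topological manifold whose
transition maps are homeomorphisms depending continuously on a control in a
Peano continuum, for instance a compact convex subset of $\R^m$. No
differentiability, Lipschitz condition or symmetry is assumed. We characterize
forward accessibility from all points, and prove that it forces every point to
reach some open set with nonzero degree. Consequently, on a compact manifold,
forward accessibility and controllability persist under all uniformly small
continuous perturbations. On a noncompact manifold they persist on each compact
set. For linear systems on connected Lie groups, we show that the subgroup
criterion for accessibility holds when the input map is merely continuous.
\end{abstract}

\section{Introduction}

A control system is controllable if every state can be steered to every other
one. It is forward accessible if the reachable set of every state has non-empty
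interior. For smooth systems, the theory of these notions rests on two facts.
The first is the positive form of Chow's theorem, which derives accessibility
from a non-integrability condition (Krener \cite{Kr} in continuous time,
Jakubczyk and Sontag \cite{JS} in discrete time). The second is that an
accessible system reaches some points \emph{normally}, that is, with an endpoint
map of full rank. Sussmann \cite{Su} used normal reachability to prove that
controllability is stable under perturbations, and Grasse \cite{Gr} proved
stability in the fine $C^0$ topology for systems of $C^1$ vector fields. All
these arguments differentiate the endpoint map.

Consider now the discrete-time linear systems introduced by Colonius, Cossich
and Santana \cite{CCS},
\begin{equation}\label{linear}
 g_{k+1}=F(u_k)\,\psi(g_k),\qquad u_k\in U,
\end{equation}
where $\psi$ is an automorphism of a connected Lie group $G$ and $F(0)=e$.
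Cavalheiro, Santana and Viscovini \cite{CSV} proved that, for $F$ of class
$C^1$, this system is accessible exactly when $F(U)$ lies in no proper
$\psi$-invariant subgroup. Their proof maximizes the rank of a derivative, but
their criterion makes sense without any derivative. They also propose the study
of robustness under perturbations. This leads one to ask whether accessibility
theory needs derivatives at all, for (\ref{linear}) and for a general invertible
system
\begin{equation}\label{system}
 x_{k+1}=f(u_k,x_k),\qquad x_k\in M,\ u_k\in U.
\end{equation}

The obstacle is the failure of Sard's theorem. A Peano curve covers a square,
while arbitrarily close curves cover no open set. Thus, for a continuous system,
the interior of a reachable set might be an accident that disappears under
perturbation.

Earlier work at low regularity avoids this obstacle through extra hypotheses.
Feleqi, Gupta and Rampazzo \cite{FGR} obtain a Chow theorem from generalized
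bracket conditions. Antonelli, Le Donne and Nicolussi Golo \cite{ALN} prove
stability results for Lipschitz vector fields by \emph{assuming} that an
endpoint map has nonzero degree. For the stable and unstable foliations of a
partially hyperbolic diffeomorphism, where every motion can be reversed,
stability of accessibility was proved by Didier \cite{Di} and by Avila and Viana
\cite{AV} in center dimensions one and two. In the group $\R^n$, Banakh,
Jab{\l}o\'nska and Jab{\l}o\'nski \cite{BJJ} showed that the sum of $n$ copies
of a continuum lying in no hyperplane has non-empty interior.

We show that both facts of the smooth theory are topological. We assume that $M$
is a topological manifold, $U$ is a Peano continuum, $f$ is continuous, and each
$f(u,\cdot)$ is a homeomorphism. Theorem \ref{main} says that forward
accessibility is equivalent to a non-integrability condition, and also to normal
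reachability from every point, with nonzero degree in place of full rank.
Theorem \ref{robust} says that controllability on an open set persists, on each
compact subset, under small continuous perturbations. It applies in particular
to finite families of continuous flows used in forward time only. Theorem
\ref{lie} proves the criterion of \cite{CSV} for every continuous $F$, with a
bound on the number of steps.

The proof of normal reachability has two parts. First we allow backward steps,
and show that certain local homology sheaves are locally constant. Then we
remove the backward steps, using a rank defined by cup products. This rank is
maximized as the rank of the derivative is in \cite{CSV}. Several ingredients
have classical antecedents. Lemma \ref{rigid} is in the spirit of the theory of
inner points \cite{LM}. Local constancy of homology sheaves under homogeneity
along all arcs appears in Bryant \cite{Br}, whereas we can only use special
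curves. Lemma \ref{LS} is the Lusternik--Schnirelmann argument, applied to
fibers of maps as in Gromov \cite{Gro}. Lemma \ref{goto} adapts the proof of
Yamabe's theorem \cite{Ya,Go}.

Section \ref{prelim} fixes the definitions and the topological tools. Section
\ref{access} introduces integral sets, proves the main results, and ends with
examples showing the role of the hypotheses.

\section{Preliminaries}\label{prelim}

Throughout, $I=[0,1]$, and $M$ is a second countable topological manifold of
dimension $n\geq1$, without boundary, with a compatible metric. A
\emph{compactum} is a compact metrizable space. The control range $U$ is a Peano
continuum, that is, a connected and locally connected compactum. By the
Hahn--Mazurkiewicz theorem each $U^k$ is a continuous image of $I$.

The map $f:U\times M\to M$ is continuous and each $f_u=f(u,\cdot)$ is a
homeomorphism. Then $(u,y)\mapsto f_u^{-1}(y)$ is continuous as well \cite{Ar}.
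For $w=(u_0,\dots,u_{k-1})\in U^k$ put $f_w=f_{u_{k-1}}\circ\dots\circ f_{u_0}$,
which is the identity if $k=0$.

\begin{definition}
Let $\cR_k(x)=\{f_w(x):w\in U^k\}$ and $\cC_k(x)=\{f_w^{-1}(x):w\in U^k\}$, and
let $\cR(x)$ and $\cC(x)$ be their unions over $k\geq0$. The system is
\emph{forward accessible} if $\inte\cR(x)\neq\emptyset$ for all $x$. It is
\emph{accessible} if, in addition, $\inte\cC(x)\neq\emptyset$ for all $x$. It is
\emph{controllable on} a set $O$ if $O\subset\cR(x)$ for all $x\in O$.
\end{definition}

A \emph{perturbation} of $f$ is any continuous map $\tilde f:U\times M\to M$,
invertible or not, and closeness refers to the compact-open topology. Its
reachable sets are written $\tilde\cR_k(x)$ and $\tilde\cR(x)$.

We use singular homology $H_*$ and \v{C}ech cohomology $H^*$, always with
coefficients in $\Z/2$. On compact pairs, $H^*$ is homotopy invariant, is
continuous under decreasing intersections, satisfies the K\"unneth formula, and
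has cup products $H^*(C,C_1)\otimes H^*(C,C_2)\to H^*(C,C_1\cup C_2)$; see
\cite{Sp}. For $V$ open in a compactum $K$ we have $H^*_c(V)=H^*(K,K\setminus
V)$. We write
\[
 \dim K=\sup\{d: H^d_c(V)\neq0\text{ for some open }V\subset K\}.
\]
This number is monotone under inclusion of compacta, and is at most the covering
dimension. We also need two standard facts of dimension theory \cite{En}.
\begin{itemize}
\item[(D1)] A compactum that maps continuously to $M$ with totally disconnected
fibers has covering dimension at most $n$ (Hurewicz).
\item[(D2)] Given $\delta>0$, every compact subset of $M$ is a union
$A_0\cup\dots\cup A_n$, where each $A_i$ is a finite disjoint union of compact
sets of diameter less than $\delta$.
\end{itemize}
Let $\mu_y$ denote the generator of $H^n(M,M\setminus\{y\})\cong\Z/2$.

\begin{definition}
Let $C$ be a non-empty compactum and $a:C\to U^k$ a continuous map. We call
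$c\mapsto f_{a(c)}(x)$ a \emph{forward trace} from $x$, and $c\mapsto
f_{a(c)}^{-1}(x)$ a \emph{backward trace} from $x$.

A map $\alpha:C\to M$ is \emph{essential at} $y$ if $\alpha^*\mu_y\neq0$ in
$H^n(C,C_0)$ for some closed $C_0\subset C$ with $y\notin\alpha(C_0)$. The point
$y$ is \emph{normally reachable} from $x$ if some forward trace from $x$ is
essential at $y$.
\end{definition}

If a smooth endpoint map has full rank at an interior control, a small $n$-disc
of controls gives an essential trace. So this definition extends the usual one.
It has the same consequence.

\begin{proposition}\label{stable}
If $y$ is normally reachable from $x$, there is $k$ such that
$y'\in\tilde\cR_k(x')$ for all $(\tilde f,x',y')$ in a neighborhood of
$(f,x,y)$.
\end{proposition}

\begin{proof}
Let $\alpha(c)=f_{a(c)}(x)$ be essential at $y$, and take a closed coordinate
ball $D$ around $y$ that misses $\alpha(C_0)$. Manifolds are absolute
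neighborhood retracts. Hence, for $(\tilde f,x')$ near $(f,x)$, the map
$\tilde\alpha(c)=\tilde f_{a(c)}(x')$ is homotopic to $\alpha$ as a map
$(C,C_0)\to(M,M\setminus D)$. The classes $\mu_{y'}$, $y'\in D$, all have the
same image in $H^n(M,M\setminus D)$. Thus $\tilde\alpha^*\mu_{y'}\neq0$, which
forces $y'\in\tilde\alpha(C)$.
\end{proof}

\section{Conditions for accessibility and robustness}\label{access}

We begin with a substitute for integral submanifolds.

\begin{definition}
A \emph{level curve of order} $k$ is a path $t\mapsto f_{b(t)}^{-1}(y)$, where
$b$ is a path in $U^k$ and $y\in M$. A non-empty set $Z$ is an \emph{integral
set} if it is a relatively closed subset of an open set $N\subset M$ such that
every level curve in $N$ meeting $Z$ is contained in $Z$.
\end{definition}

For smooth data, level curves are tangent to the distribution used in \cite{JS}
to test forward accessibility.

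When a path $b:I\to U^k$ is fixed, we write
\[
 h_t=f_{b(t)},\qquad g_{t,s}=h_t^{-1}\circ h_s .
\]
A \emph{$b$-curve} is a curve $c(t)=h_t^{-1}(y)$, restricted to a compact
subinterval of $I$ and traversed in either direction. It satisfies
$c(t)=g_{t,s}(c(s))$. As $|t-s|\to0$, the maps $g_{t,s}$ tend to the identity
uniformly on compact sets.

\begin{lemma}\label{join}
Suppose that $\{h_t(x):t\in I\}$ has non-empty interior, and let $D\ni x$ be
open. Then the points joined to $x$ by a $b$-curve in $D$ form a neighborhood of
$x$.
\end{lemma}

\begin{proof}
Split $I$ into finitely many closed intervals $J$ so short that $g_{t,s}(x)\in
D$ for $s,t\in J$. For one of them, the compact set $P=\{h_s(x):s\in J\}$ has an
interior point $h_t(x)$, with $t\in J$. Then $h_t^{-1}(P)=\{g_{t,s}(x):s\in J\}$
is a neighborhood of $x$. The $b$-curve $\tau\mapsto g_{\tau,s}(x)$ joins $x$ to
$g_{t,s}(x)$ inside $D$.
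\end{proof}

The next lemma says that part of a compactum cannot be moved off itself without
raising the dimension.

\begin{lemma}\label{rigid}
Let $K$ be a non-empty compactum with $\dim K=d<\infty$. There are a closed set
$K_0\subset K$ and a non-empty relatively closed set $Z\subset K\setminus K_0$
with the following property. If $\iota_t:K\to K'$, $t\in I$, is a continuous
family of embeddings into a compactum with $\dim K'\leq d$, then $\iota_0(Z)$
and $\iota_1(Z)$ coincide outside $\bigcup_t\iota_t(K_0)$.
\end{lemma}

\begin{proof}
Choose an open $V\subset K$ with $H_c^d(V)\neq0$ and put $K_0=K\setminus V$. Let
$Z$ be the set of $z\in V$ such that $H^d_c(W)\to H^d_c(V)$ is nonzero for every
open $W$ with $z\in W\subset V$. It is closed in $V$.

Since $H_c^{d+1}$ vanishes on open subsets of $K$, the Mayer--Vietoris map
\[
 H^d_c(W_1)\oplus H^d_c(W_2)\longrightarrow H^d_c(W_1\cup W_2)
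\]
is onto. As supports are compact, the members of any open cover of $V$ therefore
generate $H^d_c(V)$. Hence $Z\neq\emptyset$.

Let $y\in K'\setminus\bigcup_t\iota_t(K_0)$, and let $D$ be an open neighborhood
of $y$ in $K'$ missing this compact union. The maps
$\iota_t:(K,K_0)\to(K',K'\setminus D)$ are homotopic, so they induce the same
homomorphism $\theta_D$. For each $t$ it factors as
\[
 H_c^d(D)\longrightarrow H^d_c(\iota_t^{-1}D)\longrightarrow H^d_c(V).
\]
The first arrow is onto, because $\iota_t$ is an embedding and
$H_c^{d+1}(D\setminus\iota_tK)=0$. Thus $y\in\iota_t(Z)$ if and only if
$\theta_D\neq0$ for all such $D$. This condition does not depend on $t$.
\end{proof}

\begin{proposition}\label{stall}
Given $x$ and $k$, there are an open set $N$ and a non-empty set
$Z\subset\cR_k(x)\cap N$, closed in $N$, with the following property. If
$\dim\cR_{k+l}(x)=\dim\cR_k(x)$, then every level curve of order $l$ in $N$ that
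meets $Z$ lies in $Z$. In particular, $\cR(x)$ contains an integral set.
\end{proposition}

\begin{proof}
Apply Lemma \ref{rigid} with $K=\cR_k(x)$, $K'=\cR_{k+l}(x)$ and
$\iota_t=f_{b(t)}|_K$, and put $N=M\setminus K_0$. For the last assertion,
choose $k$ so that $\dim\cR_k(x)$ is maximal.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
Let $U$ be a Peano continuum, and let $f:U\times M\to M$ be continuous with each
$f_u$ a homeomorphism. The following are equivalent.
\begin{itemize}
\item[1.] Every integral set is open.
\item[2.] The system is forward accessible.
\item[3.] From every point of $M$ some point is normally reachable.
\item[4.] For every compact $K\subset M$, all perturbations close enough to $f$
satisfy $\inte\tilde\cR(x)\neq\emptyset$ for all $x\in K$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{robust}
Under the same assumptions, suppose that the system is controllable on an open
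set $O$. Then every point of $O$ is normally reachable from every point of $O$.
For every compact $K\subset O$ there is $k$ such that each perturbation close
enough to $f$ steers any point of $K$ to any point of $K$ in at most $k$ steps.

In particular, if $M$ is compact and the system is controllable on $M$, then so
is every uniformly close perturbation.
\end{theorem}

Both theorems will follow from the next statement.

\begin{proposition}\label{key}
Let $O\subset M$ be open, and suppose that $\cR(x)\cap O$ has non-empty interior
for every $x\in O$. Then from every $x_0\in O$ some point of $O$ is normally
reachable.
\end{proposition}

Its proof needs several lemmas, which we divide into two groups.

\medskip
\noindent{\bf Allowing backward steps.} In this part we fix a non-empty open set
$N\subset M$ and a path $b:I\to U^k$ such that
\begin{equation}\label{fat}
 \{h_t(x):t\in I\}\text{ has non-empty interior for every }x\in N.
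\end{equation}
By Lemma \ref{join}, any two points of a connected open set $D\subset N$ are
joined by a finite chain of $b$-curves in $D$. Our aim is the following.

\begin{proposition}\label{group}
There are a compactum $C$ and continuous maps $s_i,t_i:C\to I$ and
$\alpha_0,\dots,\alpha_L:C\to N$ such that $\alpha_0$ is constant,
\begin{equation}\label{zigzag}
 \alpha_i(c)=h_{t_i(c)}^{-1}\big(h_{s_i(c)}(\alpha_{i-1}(c))\big),
 \qquad 1\leq i\leq L,
\end{equation}
and $\alpha_L$ is essential at some point of $N$.
\end{proposition}

We first show that lifting $b$-curves is enough to lift all paths.

\begin{lemma}\label{cover}
Let $\pi:\hat N\to N$ be a surjective local homeomorphism with $\hat N$
Hausdorff. Suppose that every $b$-curve in $N$ can be lifted from every point
over its initial point. Then $\pi$ is a covering map.
\end{lemma}

\begin{proof}
Since $\hat N$ is Hausdorff, lifts are unique, and they depend continuously on
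the path and on the initial point. It suffices to show that, for each $x\in N$,
all points of $\pi^{-1}(x)$ extend to sections over one connected neighborhood
of $x$. Indeed, these sections are disjoint, and lifting chains of $b$-curves
shows that they exhaust the preimage of that neighborhood.

Suppose this fails at $x$. Then there is a sequence $\xi=(\xi_i)_{i\in\N}$ in
$\pi^{-1}(x)$ whose terms extend over no common neighborhood. Let $X\subset\hat
N^{\N}$ be the Hausdorff space of sequences whose terms all have the same
projection, and denote that projection again by $\pi:X\to N$.

For $\eta\in X$, let $\hat g_{s,t}(\eta)$ be the endpoint of the termwise lift,
starting at $\eta$, of the curve $\tau\mapsto g_{\tau,t}(\pi\eta)$, with $\tau$
running from $t$ to $s$. It is defined whenever this curve stays in $N$. It is
continuous in $(s,t,\eta)$, and $\hat g_{t,s}$ is the inverse of $\hat g_{s,t}$.
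Define increasing compacta by
\[
 K^0=\{\xi\},\qquad
 K^{m+1}=\{\hat g_{s,t}(\eta):\eta\in K^m,\ |s-t|\leq\delta_m\},
\]
where $\delta_m>0$ is small enough for all these points to be defined. The
fibers of $\pi$ in $X$ are products of discrete spaces, so $\dim K^m\leq n$ by
(D1). Hence $\dim K^{m+1}=\dim K^m$ for some $m$. Put $K=K^m$ and take $K_0$ and
$Z$ from Lemma \ref{rigid}.

Let $c$ be a lifted $b$-curve in $X\setminus K_0$, and let $s,t$ be parameters
of $c$ with $|s-t|\leq\delta_m$. For $\tau$ between $s$ and $t$, the maps $\hat
g_{s,\tau}$ embed $K$ in $K^{m+1}$, and $\hat g_{s,\tau}(c(\tau))=c(s)$. Thus
$c(s)$ lies in none of the sets $\hat g_{s,\tau}(K_0)$. Lemma \ref{rigid} shows
that $c(s)\in Z$ if and only if $c(t)\in Z$. So $c$ lies in $Z$ as soon as it
meets $Z$.

Pick $\eta=(\eta_i)\in Z$. It has a neighborhood in $X\setminus K_0$ that
restricts only finitely many terms. Hence there is an open coordinate ball
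$D\subset N$ around $\pi\eta$ such that every chain of $b$-curves in $D$, lifted
from $\eta$, avoids $K_0$. These lifts therefore stay in $Z\subset K$.

Let $P_i$ be the component of $\pi^{-1}(D)\subset\hat N$ containing $\eta_i$. By
Lemma \ref{join}, the classes of points of $P_i$ joined by chains of lifted
$b$-curves in $P_i$ are open, so there is only one class. Thus $P_i$ is
contained in the $i$-th projection of $K$, which is compact. As $P_i$ is closed
in $\pi^{-1}(D)$, the map $P_i\to D$ is a proper local homeomorphism. It is
therefore a covering, and a homeomorphism since $D$ is simply connected. So
\emph{all} the $\eta_i$ extend to sections over $D$.

Finally, $\eta$ is the image of $\xi$ under a finite composition of maps $\hat
g_{s,t}$. For a small neighborhood $D_0$ of $x$, this composition acts on each
term by one homeomorphism $\pi^{-1}(D_0)\to\pi^{-1}(gD_0)$, covering a
homeomorphism $g$ of $M$. Hence all the $\xi_i$ extend over $D_0\cap g^{-1}(D)$,
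a contradiction.
\end{proof}

We now construct the spaces to which this lemma applies. Fix $z\in N$. Let $E_L$
be the open subset of $(I^2)^L$ formed by the sequences
$((s_1,t_1),\dots,(s_L,t_L))$ for which the points $z_0=z$ and
$z_i=g_{t_i,s_i}(z_{i-1})$ all lie in $N$. Appending $(0,0)$ embeds $E_L$ as a
closed subset of $E_{L+1}$ and does not change the last point. Let $E=\bigcup_L
E_L$, with the direct limit topology, and let $p:E\to N$ assign the last point.
Every singular chain in $E$ lies in some $E_L$.

For compact sets $B\subset A\subset N$ put
\[
 T_j(A,B)=H_j(E\setminus p^{-1}B,\;E\setminus p^{-1}A),\qquad
 T_j(A)=T_j(A,\emptyset).
\]
These groups satisfy excision and have exact sequences of triples. The groups
$T_j(A)$ are continuous under decreasing intersections, and there are
Mayer--Vietoris sequences
\[
 \cdots\to T_{j+1}(A\cap A')\to T_j(A\cup A')\to T_j(A)\oplus T_j(A')\to
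 T_j(A\cap A')\to\cdots .
\]
For a chain $\sigma$, let $|\sigma|\subset N$ be the image of its support under
$p$. A $j$-chain $\sigma$ defines a class $[\sigma]_x\in T_j(\{x\})$ for each
$x\in N\setminus|\partial\sigma|$. If two chains define the same class at $x$,
they do so near $x$. So the images of open sets under the sections
$x\mapsto[\sigma]_x$ form a base for a topology on
\[
 \cH_j=\bigsqcup_{x\in N}T_j(\{x\}),
\]
and the projection $\cH_j\to N$ is a surjective local homeomorphism.

\begin{lemma}\label{sheaf}
For every $j$, the projection $\cH_j\to N$ is a covering map.
\end{lemma}

\begin{proof}
For a chain $\sigma$ in $E_L$ with $g_{t,s}(|\sigma|)\subset N$, let
$\sigma\cdot(s,t)$ be the chain in $E_{L+1}$ obtained by appending $(s,t)$. By
homotopy invariance, $[\sigma\cdot(s,t)]_y$ is constant along any path of
parameters $(s,t)$ on which the chain is defined and $y\notin
g_{t,s}(|\partial\sigma|)$. In particular $[\sigma\cdot(s,s)]_y=[\sigma]_y$. We
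check the hypotheses of Lemma \ref{cover}.

\emph{Lifting.} Let $c(t)=g_{t,s}(x)$, $t\in J$, be a $b$-curve in $N$ starting
at $c(s)=x$. By excision, any element of $T_j(\{x\})$ is represented by a chain
$\sigma$ with $|\sigma|$ so close to $x$ that $g_{t,s}(|\sigma|)\subset N$ for
all $t\in J$. Then $t\mapsto[\sigma\cdot(s,t)]_{c(t)}$ is a lift. It is
continuous, because near any $t_0$ it equals $[\sigma\cdot(s,t_0)]_{c(t)}$.

\emph{Hausdorff property.} Let $c:J\to N\setminus|\partial\sigma|$ be a
$b$-curve. We claim that if $[\sigma]_{c(s)}=0$ for one $s$, then the same holds
on all of $J$. Choose an open set $N_1\supset c(J)\cup|\sigma|$ with compact
closure in $N$. Choose $\delta>0$ such that $|t-s|\leq\delta$ implies
\[
 g_{t,s}(N_1)\subset N,\qquad g_{t,s}(|\partial\sigma|)\cap c(J)=\emptyset .
\]
Suppose $[\sigma]_{c(s)}=0$. By excision, for large $L$ the chain $\sigma$ is
null in $H_j(E',E'\setminus p^{-1}(c(s)))$, where $E'=E_L\cap p^{-1}(N_1)$. For
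$t\in J$ with $|t-s|\leq\delta$, appending $(s,t)$ maps this pair into
$(E,E\setminus p^{-1}(c(t)))$, since $g_{t,s}$ is injective. Thus
\[
 0=[\sigma\cdot(s,t)]_{c(t)}=[\sigma]_{c(t)},
\]
and the claim follows in finitely many steps.

By the claim and Lemma \ref{join}, a section $[\sigma]$ that is nonzero at $x$
is nonzero near $x$. Applying this to differences of chains shows that $\cH_j$
is Hausdorff.
\end{proof}

\begin{lemma}\label{cubes}
If $A\subset N$ is homeomorphic to a closed cube and $x\in A$, then $T_j(A)\to
T_j(\{x\})$ is an isomorphism for every $j$.
\end{lemma}

\begin{proof}
The covering $\cH_j$ is trivial over $A$. So we must show that the natural map
from $T_j(A)$ to the continuous sections of $\cH_j$ over $A$ is bijective. We
use induction on the dimension of the cube, the case of a point being clear.
Write $A=A'\times I$, with slices $A_t=A'\times\{t\}$ and slabs $A_J=A'\times
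J$.

Take a section over a slab. On each slice it comes from a unique class. By
continuity this class extends to a thin slab around the slice, where it induces
the given section because the thin slab is connected. Subdivide the interval so
that the section comes from a class on each piece. Consecutive classes agree on
their common slice by uniqueness, and Mayer--Vietoris glues them. This proves
surjectivity for every slab and every $j$.

It follows that $T_{j+1}(A_J)\to T_{j+1}(A_t)$ is onto for $t\in J$. Hence
$T_j(A_{J\cup J'})\to T_j(A_J)\oplus T_j(A_{J'})$ is injective for adjacent
intervals $J,J'$. A class inducing the zero section vanishes on all slices by
induction, hence on thin slabs by continuity, and hence on $A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{group}]
Take a coordinate cube $Q_n=I^n\subset N$ with $z$ in its interior. Let
$Q_i=I^i\times\{0\}$, and let $S_i$ be its boundary as an $i$-cube, with
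$S_0=\emptyset$. For $i\geq1$ let $\Lambda_i$ be the union of all
$(i-1)$-dimensional faces of $Q_i$ other than $Q_{i-1}$. Then
\[
 S_i=\Lambda_i\cup Q_{i-1},\qquad S_{i-1}=\Lambda_i\cap Q_{i-1}.
\]
Both $Q_i$ and $\Lambda_i$ are homeomorphic to cubes, so $T_*(Q_i,\Lambda_i)=0$
by Lemma \ref{cubes}. Excision and the sequence of the triple
$(Q_i,S_i,\Lambda_i)$ give isomorphisms
\[
 T_{j+1}(Q_{i-1},S_{i-1})\ \cong\ T_{j+1}(S_i,\Lambda_i)\
 \xrightarrow{\ \partial\ }\ T_j(Q_i,S_i).
\]
Writing $Q_0=\{y\}$ and composing them, we obtain
\[
 T_n(\{y\})\ \cong\ T_0(Q_n,S_n)=H_0(p^{-1}(\inte Q_n)).
\]
The same construction for the identity map of $N$ gives a homomorphism
$H_n(N,N\setminus\{y\})\to H_0(\inte Q_n)$, and $p_*$ intertwines the two. The
class of a point of $p^{-1}(z)$ has nonzero image in $H_0(\inte Q_n)$. Therefore
$p_*:T_n(\{y\})\to H_n(N,N\setminus\{y\})$ is nonzero.

A class with nonzero image is carried by a compact polyhedral pair
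$(C,C_0)\subset(E_L,E_L\setminus p^{-1}(y))$. Then $p|_C$ is essential at $y$.
Let $s_i,t_i$ be the coordinate functions on $C$, and let $\alpha_i=z_i$.
\end{proof}

\medskip
\noindent{\bf Removing backward steps.} The map $\alpha_L$ uses the inverses
$h_t^{-1}$, which the system cannot apply. To eliminate them, we show that in
suitable regions forward and backward traces can be exchanged.

\begin{definition}
Let $\alpha:C\to M$ be a continuous map on a non-empty compactum. A class
$\omega\in H^*(C,C_0)$ is \emph{$\alpha$-null} if it restricts to zero on
$(\alpha^{-1}(y),\alpha^{-1}(y)\cap C_0)$ for every $y\in M$. The \emph{rank}
$\rk\alpha$ is the supremum of the integers $j\geq0$ for which there are
$\alpha$-null classes $\omega_i\in H^*(C,C_i)$, with $C_i$ closed, such that
$\omega_1\smile\dots\smile\omega_j\neq0$. The empty product is $1$.
\end{definition}

\begin{lemma}\label{LS}
Given finitely many $\alpha$-null classes, there is $\delta>0$ such that all of
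them vanish on $\alpha^{-1}(A)$ for every closed set $A$ of diameter at most
$2\delta$. Moreover, $\rk\alpha\leq n$.
\end{lemma}

\begin{proof}
By continuity of \v{C}ech cohomology, each point of $\alpha(C)$ has a closed
neighborhood on whose preimage the classes vanish. A Lebesgue number gives
$\delta$. Now take $\alpha$-null classes $\omega_0,\dots,\omega_n$, and
decompose $\alpha(C)=A_0\cup\dots\cup A_n$ as in (D2). The class $\omega_i$
vanishes on $\alpha^{-1}(A_i)$, so it comes from
$H^*(C,C_i\cup\alpha^{-1}(A_i))$. Their product then comes from $H^*(C,C)=0$.
\end{proof}

Let $\Omega\subset M$ be open. For $x\in\Omega$, let $r^+_\Omega(x)$ be the
largest rank of a forward trace from $x$ with values in $\Omega$. Define
$r^-_\Omega(x)$ in the same way with backward traces.

\begin{lemma}\label{exchange}
Suppose that $r^+_\Omega$ attains its maximum at $z$. Then $z$ has an open
neighborhood $N\subset\Omega$ with the following property.
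\begin{itemize}
\item[$(+)$] If $\alpha:C\to N$ is a forward trace from a point of $\Omega$ and
$0\neq\omega\in H^*(C,C_0)$, then there is a continuous map of compacta
$\lambda:C'\to C$ such that $\lambda^*\omega\neq0$ in $H^*(C',\lambda^{-1}C_0)$
and $\alpha\circ\lambda$ is a backward trace from a point of $\Omega$.
\end{itemize}
Likewise, a maximum point of $r^-_\Omega$ has a neighborhood with the property
$(-)$ obtained by interchanging forward and backward.
\end{lemma}

\begin{proof}
Let $j=r^+_\Omega(z)$. Choose a forward trace $\beta(q)=f_{a(q)}(z)$, $q\in B$,
with values in $\Omega$, and $\beta$-null classes $\omega_1,\dots,\omega_j$ with
nonzero product. Take $\delta$ for these classes from Lemma \ref{LS}. Choose $N$
so small that, for all $z'\in N$ and $q\in B$, the point $f_{a(q)}(z')$ lies in
$\Omega$ and within distance $\delta$ of $\beta(q)$.

Given $\alpha$ and $\omega$, consider
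\[
 \gamma:C\times B\to\Omega,\qquad\gamma(c,q)=f_{a(q)}(\alpha(c)).
\]
This is a forward trace from a point of $\Omega$, so $\rk\gamma\leq j$. On the
fiber $\gamma^{-1}(y)$, the point $\beta(q)$ is within distance $\delta$ of $y$.
Hence the pullbacks of $\omega_1,\dots,\omega_j$ to $C\times B$ are
$\gamma$-null. By the K\"unneth formula,
\[
 \omega\times(\omega_1\smile\dots\smile\omega_j)\neq0 .
\]
So the pullback of $\omega$ cannot be $\gamma$-null. It is nonzero on some fiber
$C'=\gamma^{-1}(y)$, where $y\in\Omega$. Let $\lambda:C'\to C$ be the
projection. Then $\alpha(\lambda(c,q))=f_{a(q)}^{-1}(y)$, which is a backward
trace from $y$.

For $(-)$, apply this argument to the system given by the maps $f_u^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
\emph{Choice of $\Omega$.} Put $O_1=O\cap\inte\cR(x_0)$. Choose $x_1\in O_1$
minimizing $r^+_O$ on $O_1$, and put $\Omega=O\cap\inte\cR(x_1)$. This is a
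non-empty open subset of $O_1$. A forward trace from $x\in\Omega$ is also a
forward trace from $x_1$, so $r^+_O(x)\leq r^+_O(x_1)$. By minimality, $r^+_O$
is constant on $\Omega$.

The maps $f_u$ are open, so they send $\inte\cR(x_1)$ into itself. Hence
$\cR(x)\cap O\subset\Omega$ for $x\in\Omega$. It follows that $r_\Omega^+$ is
constant, and that $\cR(x)\cap\Omega$ has non-empty interior for every
$x\in\Omega$.

\emph{Choice of $N$ and $b$.} By Lemma \ref{exchange}, there is a non-empty open
set $N^-\subset\Omega$ with property $(-)$. Every point of $\Omega$ maximizes
$r^+_\Omega$, so there are also compact sets $Y_m\subset\Omega$, $m\in\N$, with
property $(+)$, whose interiors cover $\Omega$.

Fix surjective paths $b_k:I\to U^k$. Given $k$, $m$, a closed interval $J\subset
I$ with rational endpoints, and a non-empty set $V$ in a countable base of $M$,
consider
\[
 \Sigma=\big\{x\in M:\ V\subset\{f_{b_k(t)}(x):t\in J\}\subset Y_m\big\}.
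\]
This set is closed, because $J$ is compact. For $x\in\Omega$, the set
$\cR(x)\cap\Omega$ is the union of those compact sets $\{f_{b_k(t)}(x):t\in J\}$
that lie in some $Y_m$. By Baire's theorem one of them has interior. So the
countably many sets $\Sigma$ cover $\Omega$, and by Baire's theorem again one of
them contains a non-empty open set $N\subset N^-$. For its data, let $b$ be
$b_k|_J$, reparametrized on $I$. Then (\ref{fat}) holds, and $h_t(N)\subset Y_m$
for all $t$.

\emph{Exchange of traces.} Take the maps of Proposition \ref{group}, with $y\in
N$ and $\omega=\alpha_L^*\mu_y\neq0$ in $H^n(C,C_0)$. We may compose all of them
with any $\lambda:C'\to C$ such that $\lambda^*\omega\neq0$. This preserves
(\ref{zigzag}) and the fact that $\alpha_L$ is essential at $y$. We claim that,
after finitely many such substitutions, $\alpha_i$ is a forward trace from a
point of $\Omega$.

This is clear for the constant map $\alpha_0$. Suppose it holds for
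$\alpha_{i-1}$. Then $c\mapsto h_{s_i(c)}(\alpha_{i-1}(c))$ is a forward trace
with values in $Y_m$. By $(+)$, after a substitution it is a backward trace from
a point of $\Omega$. By (\ref{zigzag}), so is $\alpha_i$. Since $\alpha_i$ takes
values in $N^-$, one more substitution makes it a forward trace from a point of
$\Omega$. This proves the claim.

Thus $y\in O$ is normally reachable from a point of $\Omega\subset\cR(x_0)$, and
therefore from $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{stall} gives $1\Rightarrow2$. Conversely, assume 2 and let $x$
belong to an integral set $Z$. By Baire's theorem some $\cR_k(x)$ has interior.
Lemma \ref{join}, applied to a path $b$ onto $U^k$, shows that $Z$ is a
neighborhood of $x$. This gives 1.

Proposition \ref{key} with $O=M$ gives $2\Rightarrow3$. Proposition \ref{stable}
and compactness give $3\Rightarrow4$. The implication $4\Rightarrow2$ is
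trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Let $x,y\in O$. By Proposition \ref{key}, some forward trace $\alpha$ from $x$
is essential at a point $y_1\in O$. Choose $w$ with $f_w(y_1)=y$. Since $f_w$ is
a homeomorphism, $f_w\circ\alpha$ is essential at $y$. Now cover $K\times K$ by
finitely many of the neighborhoods given by Proposition \ref{stable}.
\end{proof}

\begin{corollary}
Let $\phi^1,\dots,\phi^m$ be continuous flows on a compact manifold $M$. Suppose
that any point can be joined to any other by finitely many orbit segments, each
followed in forward time. Then the same holds for all continuous flows that are
uniformly close enough to them on $I\times M$.
\end{corollary}

\begin{proof}
Let $U$ consist of $m$ copies of $I$ glued at $0$, put $f_{(i,t)}=\phi^i_t$, and
apply Theorem \ref{robust}.
\end{proof}

\medskip
\noindent{\bf Linear systems on Lie groups.} Consider (\ref{linear}) on a
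connected Lie group $G$ of dimension $n$, with Lie algebra $\mathfrak g$. Here
$F:U\to G$ is continuous and $F(0)=e$ for a marked point $0\in U$. For $w\in
U^k$ we have $f_w(g)=f_w(e)\psi^k(g)$. The sets $\cR_k=\cR_k(e)$ increase with
$k$, and
\begin{equation}\label{translate}
 \cR_k=F(U)\,\psi(F(U))\cdots\psi^{k-1}(F(U)),\quad
 \cR_k(g)=\cR_k\,\psi^k(g),\quad \cC_k(g)=\psi^{-k}(\cR_k^{-1}g).
\end{equation}

Let $H_l$ be the subgroup generated by the sets $\psi^i(F(U))$, $0\leq i<l$. It
is path connected, so it is a connected Lie subgroup by Yamabe's theorem
\cite{Ya}. Let $\nu\geq1$ be the least index with $H_{\nu+1}=H_\nu$. Comparing
dimensions gives $\nu\leq n$, and shows that $H=H_\nu$ is the smallest
$\psi$-invariant subgroup containing $F(U)$.

\begin{theorem}\label{lie}
Let $U$ be a Peano continuum and let $F$ be continuous. Then (\ref{linear}) is
accessible if and only if $H=G$. In that case $\inte\cR_{n\nu}\neq\emptyset$,
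and the four statements of Theorem \ref{main} hold.
\end{theorem}

We need one more lemma.

\begin{lemma}\label{goto}
Let $Z$ be a relatively closed subset of an open set $N\subset G$. Let $\cP$ be
the set of paths $c$ in $G$ such that, for every $y\in G$ and every compact
parameter interval $J$ with $c(J)y\subset N$, the set $c(J)y$ is contained in
$Z$ or disjoint from $Z$. If the paths of $\cP$ starting at $e$ generate $G$,
then $Z$ is open.
\end{lemma}

\begin{proof}
The set $\cP$ is closed under restriction, reversal, right translation and
concatenation. It is also closed under uniform limits. Indeed, suppose that
$c_m\to c$, that $c(J)y\subset N$, and that $c(s)y\in Z$ with $s\in J$. Put
$y_m=c_m(s)^{-1}c(s)y$. For large $m$ we have $c_m(J)y_m\subset N$, hence
$c_m(J)y_m\subset Z$. In the limit, $c(J)y\subset Z$.

Let $\mathfrak l$ be the set of $X\in\mathfrak g$ such that $t\mapsto\exp tX$,
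$t\in I$, belongs to $\cP$. It is closed under scalar multiplication. Call a
sequence $g_m$ \emph{admissible} if $g_m$ is the endpoint of a path $c_m\in\cP$
starting at $e$, with $c_m\to e$ uniformly. Products and inverses of admissible
sequences are admissible.

If $g_m=\exp X_m$ is admissible and $k_mX_m\to X$ for integers $k_m\to\infty$,
then $X\in\mathfrak l$. Indeed, the concatenation of the paths $c_mg_m^i$,
$0\leq i<k_m$, converges uniformly to $\exp tX$. Apply this to the product of
$\exp(X/m)$ and $\exp(Y/m)$ with $k_m=m$, and to their commutator with
$k_m=m^2$. It shows that $\mathfrak l$ is a subalgebra. Let $L$ be its connected
subgroup, and let $\mathfrak m$ be a linear complement of $\mathfrak l$.

Every admissible sequence eventually lies in $L$. To see this, write $g_m=\exp
Y_m\exp X_m$ with $Y_m\in\mathfrak m$ and $X_m\in\mathfrak l$ tending to $0$.
Then $\exp Y_m$ is admissible. If $Y_m\neq0$ infinitely often, a limit point of
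$Y_m/|Y_m|$ lies in $\mathfrak l\cap\mathfrak m$, which is impossible.

So for $c\in\cP$ we have $c(t)c(s)^{-1}\in L$ for $t$ near $s$, and the coset
$Lc(t)$ is constant. The hypothesis now gives $L=G$. Hence $\exp(X)z\in Z$ for
each $z\in Z$ and all small $X\in\mathfrak g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lie}]
We have $\cR(e)\subset H$, and a proper connected Lie subgroup has empty
interior. So $H=G$ is necessary.

Assume $H=G$. We claim that $\dim\cR_{k+\nu}=\dim\cR_k$ implies
$\inte\cR_k\neq\emptyset$. Take $Z\subset\cR_k$ and $N$ from Proposition
\ref{stall}. Let $u(t)$ be a path in $U$ starting at $0$. The words of length
$\nu$ with one entry $u(t)$ and all other entries $0$ give the level curves
$t\mapsto c(t)y$, where $y\in G$ is arbitrary and
\[
 c(t)=\psi^{i-\nu}(F(u(t)))^{-1},\qquad0\leq i<\nu .
\]
So these paths $c$ belong to $\cP$. They generate $\psi^{-\nu}(H_\nu)=G$, and
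$Z$ is open by Lemma \ref{goto}. This proves the claim.

If $\cR_{n\nu}$ had empty interior, the claim would give
\[
 0=\dim\cR_0<\dim\cR_\nu<\dots<\dim\cR_{(n+1)\nu}\leq n,
\]
which is absurd. Accessibility now follows from (\ref{translate}), and Theorem
\ref{main} applies.
\end{proof}

\begin{corollary}
Let $F$ be continuous, and suppose that $e\in\inte\cR_k$ for some $k$. Then
there is a neighborhood of $e$ on which every sufficiently close perturbation of
(\ref{linear}), linear or not, is controllable.
\end{corollary}

\begin{proof}
By (\ref{translate}), $O=\inte\cR_k\cap\inte\cC_k(e)$ contains $e$. The system
is controllable on $O$, so Theorem \ref{robust} applies.
\end{proof}

\begin{remark}
Take $\psi$ to be the identity. Theorem \ref{lie} then says that if a Peano
continuum $K\ni e$ generates $G$, the product of $n$ copies of $K$ has non-empty
interior. The number $n$ cannot be lowered when $K$ is a smooth curve. For
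$G=\R^n$ this is contained in \cite{BJJ}. Thomas \cite{Th} mentions results of
Jenkins on iterates of curves in Lie groups, which we have not consulted. We
therefore claim no priority for the existence of some power of $K$ with
interior.
\end{remark}

\subsection{Examples}

\begin{example}
Let $G=\mathrm{SL}(2,\R)$ and $U=[-1,1]$. Let $W:U\to\R$ be continuous and
nowhere differentiable, with $W(0)=0$, and put
\[
 F(u)=\begin{bmatrix}1+uW(u)&u\\ W(u)&1\end{bmatrix}.
\]
A proper connected Lie subgroup of $G$ is solvable, so it has a common complex
eigenvector $(v_1,v_2)$. For the matrices $F(u)$ this would mean
\[
 v_1(v_1-uv_2)\,W(u)=uv_2^2\qquad\text{for all }u.
\]
This is impossible if $v_1=0$, and otherwise it makes $W$ rational near $0$.
Hence $H_1=G$. For every automorphism $\psi$, the system is accessible and
$\cR_3$ has non-empty interior, although $F$ has no derivative anywhere.
\end{example}

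\begin{example}
Invertibility cannot be dropped from Theorems \ref{main} and \ref{robust}. Let
$c:I\to S^2$ be continuous and onto, and put $f_u(x)=c(u)$. This system is
controllable. If $c$ is replaced by a nearby smooth curve, all reachable sets
have measure zero.

Nor can $U$ be an arbitrary compactum. Let $U$ be the Cantor set, let
$c:U\to\R/\Z$ be continuous and onto, and put $f_u(x)=x+c(u)$. This system is
controllable. If $c$ is replaced by a nearby locally constant map, all reachable
sets are countable.
\end{example}

\begin{example}
Accessibility from a single point does not imply normal reachability from that
point. Let $c$ map $I$ continuously onto the closed disc of radius $1/2$
centered at $0\in\R^2$, and put
\[
 f_u(x)=x+(3,0)+\max\{0,1-|x|\}\,c(u).
\]
Each $f_u$ is a homeomorphism, since the last term is $\frac12$-Lipschitz in
$x$. The set $\cR_1(0)$ is a disc, and after the first step the control has no
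effect. Replacing $c$ by a nearby smooth curve gives a reachable set from $0$ of
measure zero. By Proposition \ref{stable}, no point is normally reachable from
$0$.
\end{example}

\section{Conclusion}

For systems of homeomorphisms depending continuously on a control in a Peano
continuum, the positive form of Chow's theorem and the normal reachability of
forward accessible systems hold with no differentiability. Sard's theorem fails
for an individual endpoint map, but accessibility from all points restores the
consequence that control theory needs. As a result, forward accessibility and
controllability are robust on compact sets, and the subgroup criterion for
linear systems on Lie groups holds for all continuous input maps.

Some quantitative questions remain. The proof gives no estimate for the size of
the admissible perturbations or for the number of steps in a normal trajectory.
We do not claim that the bound $n\nu$ in Theorem \ref{lie} is optimal when
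$\nu>1$.

\end{document}
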